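\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,xspace}
\usepackage[T1]{fontenc}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MDJR}{\texttt{MDJR}\xspace}
\newcommand{\MDEJR}{\texttt{MDEJR}\xspace}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\F}{\mathbb{F}}

\title{The Degree of (Extended) Justified Representation:\\ $\Sigma_2^p$-Hardness for EJR and ETH-Tight Running Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The (E)JR degree of a committee, introduced by Tao, Zhang, and Zhou, is the smallest number of represented voters in a cohesive group. They obtained essentially the same results for maximizing the JR degree (\MDJR) and the EJR degree (\MDEJR). We prove lower bounds that show how far their algorithms can be improved, and that separate the two problems under standard assumptions.

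With $n$ voters and $k$ seats, the maximum EJR degree lies between $1$ and $\lceil n/k\rceil$. We show that it is $\Sigma_2^p$-hard to distinguish these two extremes, and $\Sigma_2^p$-hard to approximate \MDEJR within $(2+\epsilon)/k$ for any fixed $\epsilon>0$. Local search achieves $1/k$. Thus, unless the polynomial hierarchy collapses, an NP oracle improves this ratio by a factor of at most about two, although it solves \MDJR exactly. Next, under the Exponential Time Hypothesis, we determine the optimal dependence of the running time on $k$ and the maximum degree $c_{\max}$. It is $2^{\Theta(k^2c_{\max})}$ for \MDJR and $2^{\Theta(k^2c_{\max}\log k)}$ for \MDEJR. Both lower bounds already hold for instances with $c_{\max}\le2$.
\end{abstract}

\section{Introduction}
An approval-based committee election consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a ballot $A_i\subseteq C$ for each voter $i$, and a number of seats $k\le m$. A committee is a set $W\subseteq C$ of size $k$. We write $u_W(i)=|A_i\cap W|$ for the \emph{satisfaction} of voter $i$, and $N_w$ for the set of supporters of candidate $w$.

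For $\ell\in[k]$, a group $V\subseteq N$ is \emph{$\ell$-cohesive} if $|V|\ge\ell n/k$ and its members approve at least $\ell$ common candidates. A member $i$ of such a group is \emph{represented} if $u_W(i)\ge\ell$. Extended justified representation (EJR) asks for one represented voter in every $\ell$-cohesive group, and justified representation (JR) asks this only for $\ell=1$~\cite{ABC}. Tao, Zhang, and Zhou~\cite{TZZ} proposed counting the represented voters.

\begin{definition}[(E)JR degree \cite{TZZ}]
The \emph{EJR degree} of $W$ is the minimum of $|\{i\in V:u_W(i)\ge\ell\}|$ over all $\ell\in[k]$ and all $\ell$-cohesive groups $V$. The \emph{JR degree} is the same minimum with $\ell=1$.
\end{definition}

\begin{definition}[\MDJR and \MDEJR \cite{TZZ}]
\MDJR asks for a committee of maximum JR degree, and \MDEJR for one of maximum EJR degree. In either problem, $c_{\max}$ denotes the optimum.
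\end{definition}

As in~\cite{TZZ}, we assume that some cohesive group exists, so that $1\le c_{\max}\le\lceil n/k\rceil$. The optimum can be $1$ even when cohesive groups are large.

\begin{example}\label{ex:base}
Let $k\ge2$. Take disjoint groups $D_1,\dots,D_{k+1}$ of $k-1$ voters each and one further voter $g$. There are $k+1$ candidates, and the $j$th is approved by $D_j\cup\{g\}$. Since $n=k^2$, each set $D_j\cup\{g\}$ is $1$-cohesive. Every committee omits a candidate, so its (E)JR degree is $1$.
\end{example}

This election is one seat short of representing everybody. Our three hard instances are built around the same shortage.

\subsection{Our Questions}
Tao et al.\ give approximation ratios of $1/k$ for \MDJR and $1/(k+1)$ for \MDEJR. For both problems, they show that the ratios $(1/k)^{1-\epsilon}$ and $(k/n)^{1-\epsilon}$ are NP-hard. They also prove that both are W[2]-hard in $k$ and fixed-parameter tractable in $(k,c_{\max})$. Up to polynomial factors, their analysis gives running times $2^{O(k^3c_{\max})}$ for \MDJR and $2^{O(k^4c_{\max})}$ for \MDEJR. They find it surprising that two such different objectives lead to the same results.

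We consider two ways of coping with this hardness. How much does a SAT solver, modeled as an NP oracle, help? And how fast can a fixed-parameter algorithm be? Under standard assumptions, each question has different answers for the two objectives.

\subsection{Our Technical Contributions}
\begin{itemize}
\item For every fixed $\epsilon>0$, it is $\Sigma_2^p$-hard to distinguish maximum EJR degree $1$ from $n/k$, even when $k<(2+\epsilon)n/k$ (Theorem~\ref{thm:sigma}). Hence, unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, a polynomial-time algorithm with an NP oracle can neither beat the trivial ratio $k/n$ nor reach $(2+\epsilon)/k$. The ratio $1/k$ needs no oracle, and \MDJR is solved exactly with one.

\item Up to polynomial factors, \MDJR is solvable in time $2^{k^2c_{\max}}$ and \MDEJR in time $(2k+2)^{k^2c_{\max}}$ (Theorem~\ref{thm:upper}). These algorithms are simple dynamic programs.

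\item Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to an absolute constant (Theorems~\ref{thm:ethjr} and~\ref{thm:ethejr}). This remains true when $c_{\max}$ is bounded by any constant $c\ge2$, or by a polynomial in $k$. In particular, under ETH the extra factor $\log k$ in the exponent for \MDEJR is necessary.
\end{itemize}
Throughout, algorithms are deterministic and logarithms are binary.

\subsection{Further Related Work}
Checking whether a given committee satisfies EJR is coNP-complete~\cite{ABC}, although an EJR committee can be found in polynomial time~\cite{AEH}. NP-hardness is known for optimizing two other quantitative measures, the proportionality degree~\cite{JF} and the achievable quota~\cite{BF}.

The closest result at the second level of the polynomial hierarchy is due to Ai and Tao~\cite{AT}. They prove that the existence problem is $\Sigma_2^p$-complete for average justified representation and $\Theta_2^p$-complete for strong justified representation. These are exact decision problems for axioms stronger than EJR. Theorem~\ref{thm:sigma} concerns a different objective and gives the largest possible gap.

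Several of our tools come from earlier work. Voters shared by many cohesive groups appear in the reduction of Tao et al.~\cite{TZZ}. Recognizing cliques as edge sets with few endpoints is the classical route to hardness of the balanced biclique problem~\cite{Johnson}. Dispersers and list-decodable codes have been used for inapproximability in the polynomial hierarchy, for example by Mossel and Umans~\cite{MU}. Compressing equality tests with detecting matrices to obtain ETH lower bounds is an idea of Bonamy et al.~\cite{BKPSW}, applied to integer programming by Knop, Pilipczuk, and Wrochna~\cite{KPW}. Proposition~\ref{prop:selection} adapts that idea to a bounded number of seats.

\section{Inapproximability with an NP Oracle}
We first record what algorithms can achieve, and then prove a lower bound for \MDEJR that matches up to a factor of $2+\epsilon$.

\subsection{Approximation Algorithms}
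Call a voter \emph{covered} if she approves a winner, and let $U(W)$ be the set of covered voters. Among the supporters of a candidate, the worst $1$-cohesive group has size $\lceil n/k\rceil$ and contains as many uncovered voters as possible. So the JR degree of $W$ is
\begin{equation}\label{eq:jr}
\max\Big\{0,\ \Big\lceil\frac nk\Big\rceil-\max_{w:\,|N_w|\ge n/k}|N_w\setminus U(W)|\Big\}.
\end{equation}
It is therefore an NP question whether a given set of candidates extends to a committee of JR degree at least $c$. Polynomially many such questions solve \MDJR exactly.

For \MDEJR we use the local search algorithm LS-PAV~\cite{AEH}. The PAV-score of $W$ is $\sum_{i\in N}\sum_{j=1}^{u_W(i)}1/j$. Starting from any committee, the algorithm replaces one winner as long as this raises the score by at least $1/(2k^2)$. The score is at most $n(1+\ln k)$, so this takes polynomial time. The following calculation is that of \cite[Proposition~3]{TZZ}, except that we keep the contribution of the represented voters.

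\begin{proposition}\label{prop:pav}
LS-PAV returns a committee of EJR degree at least $n/k^2$. Consequently, it is a $1/k$-approximation to \MDEJR, and $n\le k^2c_{\max}$ holds for both problems.
\end{proposition}
\begin{proof}
Let $W$ be the output, and suppose that an $\ell$-cohesive group $V$ has only $s<n/k^2$ represented voters. Then $s<|V|$, so some common candidate $w$ of $V$ is not elected. Sum the changes in score over the $k$ swaps that bring in $w$. A voter $i\in V$ contributes $\frac{k-u_W(i)}{u_W(i)+1}$, and any other voter contributes at least $-1$. The sum is thus at least
\[
\sum_{i\in V}\frac{k+1}{u_W(i)+1}-n\ \ge\ (k+1)\frac{|V|-s}{\ell}+s-n\ \ge\ \frac nk-ks\ \ge\ \frac1k .
\]
Some swap gains at least $1/k^2$, a contradiction. The consequences follow because $k\lceil n/k^2\rceil\ge\lceil n/k\rceil$ and the JR degree is at least the EJR degree.
\end{proof}

\subsection{Nearly Matching Inapproximability Results}
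\begin{theorem}\label{thm:sigma}
For every fixed $\epsilon>0$, it is $\Sigma_2^p$-hard to distinguish elections of maximum EJR degree $n/k$ from elections of maximum EJR degree $1$. This holds even if $n/k$ is an integer greater than $1$ and $k<(2+\epsilon)n/k$.
\end{theorem}

\begin{corollary}\label{cor:oracle}
Deciding whether some committee has EJR degree at least $2$ is $\Sigma_2^p$-complete. Unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm for \MDEJR with an NP oracle achieves
\begin{enumerate}
\item the ratio $(2+\epsilon)/k$ for a fixed $\epsilon>0$ and all sufficiently large $k$, or
\item a ratio greater than $k/n$ on all instances where $n/k$ is an integer greater than $1$.
\end{enumerate}
\end{corollary}

Before the proof, we describe the idea. A large set $X$ of voters contains many $L$-cohesive groups, but only $L-1$ seats are left for it. The other winners spell a word and give one more approved winner to a few voters of $X$. An $L$-cohesive group can avoid all these voters exactly when the word can be refuted, in a sense defined below. An error-correcting code ensures that a correct word is far from every refutable word. We use the following list-decoding theorem.

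\begin{fact}[Guruswami and Sudan \cite{GS}]\label{fact:gs}
Given a prime $p$, an integer $1\le d<p$, and a function $z:\F_p\to\F_p$, one can list, in time polynomial in $p$, all polynomials of degree at most $d$ that agree with $z$ at more than $\sqrt{dp}$ points.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
We reduce from the $\Sigma_2^p$-complete problem of deciding whether $\exists x\in\{0,1\}^d\,\forall y\ \phi(x,y)$ holds for a Boolean formula $\phi$~\cite{Stockmeyer}. Fix an integer $\kappa\ge\max\{3,1+3/\epsilon\}$. Choose a prime $p$ with $\kappa^2d<p\le2\kappa^2d$, and let $a=\lfloor p/\kappa\rfloor$.

\paragraph{Refutable words.}
Identify $[p]$ with $\F_p$. A \emph{word} is a vector $z\in\F_p^{\,p}$. For $x\in\{0,1\}^d$, let $f_x(T)=\sum_{i=1}^dx_iT^i$. Say that $x$ is \emph{close} to $z$ if $f_x(j)=z_j$ for more than $a$ positions $j$. Call $z$ \emph{refutable} if, for every $x$ close to $z$, some $y$ makes $\phi(x,y)$ false.

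Since $a+1>p/\kappa>\sqrt{dp}$, Fact~\ref{fact:gs} lists all $x$ close to $z$ in polynomial time. Refutability is therefore in NP: a certificate gives one $y$ for each listed $x$. By the Cook--Levin theorem, we can construct in polynomial time a 3-CNF formula $\psi$, with $M\ge1$ clauses, that has the following property. Its variables include the binary digits of $z_1,\dots,z_p$, and a word extends to a satisfying assignment if and only if it is refutable.

\paragraph{The graph.}
Let $r=M(p+1)$. We define a graph $\Gamma_0$ with $r$ parts, in which each vertex carries a partial assignment to the variables of $\psi$.
\begin{itemize}
\item For each $j\in[p]$ and $i\in[M]$, there is a part with vertices $(j,i,\sigma)$, $\sigma\in\F_p$. The vertex $(j,i,\sigma)$ sets $z_j=\sigma$.
\item For each clause, there is a part with one vertex per literal. The vertex makes its literal true.
\end{itemize}
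Two vertices are adjacent if they lie in different parts and their assignments are consistent. An $r$-clique takes one vertex from each part. Its vertices of the first kind are the $(j,i,z_j)$ for a single word $z$, which we call the \emph{word of the clique}. The words of $r$-cliques are exactly the refutable words.

Let $\Gamma_1$ be the complete graph on $r$ new vertices with one edge removed, and let $\Gamma$ be the disjoint union of $\Gamma_0$ and $\Gamma_1$. All $r$-cliques of $\Gamma$ lie in $\Gamma_0$, and $\Gamma$ has at most $rp+r\le r^2$ vertices.

\paragraph{The election.}
Set
\[
L=\binom r2,\qquad q=M(p-a)L,\qquad k=q+rL+L.
\]
From $p>\kappa^2$ we obtain
\[
\frac{rL}{q}=\frac{p+1}{p-a}\le1+\frac2{\kappa-1}\le2
\qquad\text{and}\qquad \frac Lq\le\frac1{p-a}<\frac1\kappa .
\]
Hence $k<(2+\epsilon)q$. Also $r\ge12$, so $L-r\ge3$ and $q\ge rL/2\ge r^2$.

The voters are a set $X$ of size $Lq+rL$, groups $D_1,\dots,D_{k-L+1}$ of size $q-1$ each, and one voter $g$. Their number is
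\[
n=Lq+rL+(k-L+1)(q-1)+1=kq,
\]
so $n/k=q$. Inside $X$, fix disjoint blocks $S_v$ of $L$ voters, one for each vertex $v$ of $\Gamma$. There is room for them because $q\ge r^2$. The candidates are as follows.
\begin{itemize}
\item Each edge $vv'$ of $\Gamma$ is a candidate, approved by $X\setminus(S_v\cup S_{v'})$.
\item For $j\le p$ and $\sigma\in\F_p$, candidate $w_{j,\sigma}$ is approved by $D_j\cup\{g\}\cup\bigcup_{i\in[M]}S_{(j,i,\sigma)}$.
\item For $p<j\le k-L+1$, candidate $w_j$ is approved by $D_j\cup\{g\}$.
\end{itemize}
The construction takes polynomial time.

We identify the large cohesive groups. A candidate other than an edge has at most $q+ML<2q$ supporters. So for $\ell\ge2$, an $\ell$-cohesive group lies in $X$ and all its common candidates are edges. A nonempty set of edges with $e$ endpoints in total has exactly $Lq+(r-e)L$ common supporters. Any $\ell\ge L$ edges have at least $r$ endpoints, with equality only if $\ell=L$ and they form a clique. Thus there is no $\ell$-cohesive group with $\ell>L$, and the $L$-cohesive groups are exactly the sets
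\[
X_K=X\setminus\bigcup_{v\in K}S_v,\qquad K\text{ an $r$-clique of }\Gamma_0 .
\]

\paragraph{Yes instances.}
Suppose that $\phi(x^*,y)$ holds for all $y$. Elect the $L-1$ edges of $\Gamma_1$, the candidates $w_{j,f_{x^*}(j)}$ for $j\le p$, and all $w_j$ for $j>p$. These are $k$ candidates, and every voter is covered. Every voter of $X$ has satisfaction at least $L-r$. Apart from the $rL\le2q$ voters in blocks of $\Gamma_1$, every voter of $X$ has satisfaction at least $L-1$.

Consider an $\ell$-cohesive group. If $\ell\le L-r$, all its members are represented. If $L-r<\ell<L$, at least $\ell q-2q\ge q$ are. If $\ell=L$, the group is $X_K$ for a clique $K$ with a refutable word $z$. Then $x^*$ is not close to $z$, so $f_{x^*}(j)\ne z_j$ for at least $p-a$ positions $j$. For each such $j$, the $M$ blocks $S_{(j,i,f_{x^*}(j))}$ lie in $X_K$, and their voters have satisfaction $L$. This gives at least $(p-a)ML=q$ represented voters. The EJR degree is therefore $q$.

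\paragraph{No instances.}
Suppose that for every $x$ some $y$ makes $\phi(x,y)$ false. Then every word is refutable. Assume that a committee $W$ has EJR degree at least $2$. Each $D_j\cup\{g\}$ is $1$-cohesive, so each $D_j$ approves a winner. These $k-L+1$ winners are distinct and are not edges. Hence $W$ contains at most $L-1$ edges.

Choose a word $z$ with $w_{j,z_j}\in W$ for all $j\le p$, and an $r$-clique $K$ with word $z$. Each voter of $X$ approves at most one candidate that is not an edge. So if $W$ contains at most $L-2$ edges, nobody in $X_K$ has satisfaction $L$. If $W$ contains $L-1$ edges, the $w_{j,z_j}$ are the only other winners with supporters in $X$. Those supporters lie in blocks of $K$, so again nobody in $X_K$ has satisfaction $L$. Both cases contradict the assumption, and the maximum EJR degree is $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
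For membership in $\Sigma_2^p$, guess a committee and check all pairs $(V,\ell)$ universally. Hardness is Theorem~\ref{thm:sigma}. Its instances have $k>\kappa$, and $\kappa$ may be any large constant. An algorithm with either stated ratio therefore returns a committee of degree at least $2$ exactly on the yes instances. Whether a given committee has degree at least $2$ is a coNP question, which one further oracle call answers.
\end{proof}

\section{Parameterized Complexity of \MDJR/\MDEJR}
We now turn to exact algorithms with parameters $k$ and $c_{\max}$.

\subsection{Faster Fixed-Parameter Algorithms}
\begin{theorem}\label{thm:upper}
\MDJR can be solved in time $2^{k^2c_{\max}}\poly(m,n)$, and \MDEJR in time $(2k+2)^{k^2c_{\max}}\poly(m,n)$. Neither algorithm needs to know $c_{\max}$.
\end{theorem}
\begin{proof}
Process the candidates one at a time. For \MDJR, keep for each $j\le k$ and $U\subseteq N$ one set of $j$ processed candidates that covers exactly $U$, if there is one. To process a candidate, try adding it to each previously stored set. At the end, compare the stored sets of size $k$ using~\eqref{eq:jr}. This takes time $2^n\poly(m,n)$.

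For \MDEJR, index the table by satisfaction vectors in $\{0,\dots,k\}^n$ instead. The vector determines the EJR degree, which we compute by inspecting all $2^n$ groups of voters. This takes time $(2k+2)^n\poly(m,n)$. In both cases, $n\le k^2c_{\max}$ by Proposition~\ref{prop:pav}.
\end{proof}

\subsection{Matching Lower Bounds under ETH}
A \emph{degree bound} is a polynomial $c(k)$ with nonnegative integer coefficients and $c(1)\ge2$. Every constant $c\ge2$ is an example.

\begin{theorem}\label{thm:ethjr}
Assume ETH. There is $\delta>0$ such that, for every degree bound $c$, no algorithm solves \MDJR in time $2^{\delta k^2c(k)}\poly(m,n)$ on all instances with $c_{\max}\le c(k)$.
\end{theorem}

\begin{theorem}\label{thm:ethejr}
Assume ETH. There is $\delta>0$ such that, for every degree bound $c$, no algorithm solves \MDEJR in time $2^{\delta k^2c(k)\log k}\poly(m,n)$ on all instances with $c_{\max}\le c(k)$.
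\end{theorem}

Call a CNF formula \emph{restricted} if every clause has one to three literals, on distinct variables, and every variable occurs in one to three clauses. The sparsification lemma~\cite{IPZ} and the linear-size reduction of Tovey~\cite{Tovey} give the following standard consequence of ETH.

\begin{fact}\label{fact:eth}
Under ETH, there is $\delta_0>0$ such that satisfiability of restricted formulas with $M$ clauses cannot be decided in time $O(2^{\delta_0M})$.
\end{fact}

By Proposition~\ref{prop:pav}, an election with optimum at most $c$ has at most $k^2c$ voters. Our reductions must therefore encode $\Omega(1)$ clauses per voter for \MDJR, and $\Omega(\log k)$ clauses per voter for \MDEJR.

\subsubsection{Lower Bound for \MDJR}
We create a candidate for every set of voters of a certain size. The degree then depends only on how many voters remain uncovered, which turns \MDJR into a packing problem.

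\begin{proposition}\label{prop:redjr}
There are constants $\gamma>0$ and $k_0$ with the following property. Given integers $k\ge k_0$ and $c\ge2$, and a restricted formula $\phi$ with $M\le\gamma k^2c$ clauses, we can construct an election with $k$ seats in time $2^{O(kc\log k)}$. Its maximum JR degree is $c$ if $\phi$ is satisfiable, and at most $c-1$ otherwise.
\end{proposition}
\begin{proof}
Set
\[
h=\lfloor k/2\rfloor,\qquad t=(k-1)(c-1)-h+1,\qquad q=t+c-1.
\]
Then $kc/4\le t\le kc$, so $M\le h\lfloor t/2\rfloor$ for suitable $\gamma$ and $k_0$. The voters are a set $G$ of size $c-1$ and a set $Z$ of size $(k+1)t+h-1$. Thus $n=kt+(t+h-1)+(c-1)=kq$.

Split the clauses into $h$ blocks, possibly empty, of at most $\lfloor t/2\rfloor$ clauses each. A \emph{conflict} is a pair of occurrences of opposite literals. Each occurrence lies in at most two conflicts, so there are at most $3M$ conflicts. Assign a distinct voter of $Z$ to each block and to each conflict. This is possible because $h+3M\le h+3kt/4\le|Z|$.

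Suppose that we choose one literal occurrence from each clause of a block, with no two in conflict. The resulting \emph{pattern} consists of the voter of the block and the voters of all conflicts that contain a chosen occurrence. A pattern has at most $t+1$ voters. Patterns from the same block intersect. Patterns from different blocks intersect exactly when their choices conflict. Hence a family of pairwise disjoint patterns has at most $h$ members, and one with $h$ members exists if and only if $\phi$ is satisfiable.

Create a candidate approved by $Y\cup G$ for
\begin{itemize}
\item every $Y\subseteq Z$ of size $t$, and
\item every $Y\subseteq Z$ of size $t+1$ that contains a pattern.
\end{itemize}
There are at most $\binom{|Z|+1}{t+1}\le(e(k+1))^{t+1}$ candidates and at most $h3^{t/2}$ patterns, which gives the time bound.

Every committee covers $G$. Let $R\subseteq Z$ be its set of uncovered voters. By~\eqref{eq:jr}, the JR degree is at most $c-1$ if $|R|\ge t$, and exactly $c$ if $|R|=t-1$.

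Add the winners one by one. Each covers at most $t+1$ new voters of $Z$. Those that cover exactly $t+1$ have pairwise disjoint sets $Y$, each containing a pattern. So at most $kt+h$ voters of $Z$ are covered. This means $|R|\ge t-1$, with equality only if $\phi$ is satisfiable.

Conversely, let $\phi$ be satisfiable. Extend $h$ disjoint patterns to disjoint sets of size $t+1$, and take $k-h$ further disjoint sets of size $t$. There is room since $|Z|\ge kt+h$. The corresponding committee has $|R|=t-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ethjr}]
Let $\delta=\gamma\delta_0/4$, and suppose that such an algorithm exists. Given a restricted formula with $M$ clauses, take the least $k$ with $M\le\gamma k^2c(k)$. As $M$ grows, $k$ tends to infinity and the ratio of consecutive values of $k^2c(k)$ tends to $1$. So for large $M$ we have $k\ge k_0$ and $\gamma k^2c(k)\le2M$.

Proposition~\ref{prop:redjr} constructs an election with $c_{\max}\le c(k)$ in time $2^{O(kc(k)\log k)}=2^{o(M)}$. Run the algorithm on it and evaluate the output by~\eqref{eq:jr}. This decides satisfiability in time $2^{\delta_0M/2+o(M)}$, contradicting Fact~\ref{fact:eth}.
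\end{proof}

\subsubsection{Lower Bound for \MDEJR}
For JR, it only matters whether a voter is covered. For EJR, we can force her satisfaction to take an exact value, and use this to check a sum. Detecting matrices allow a few sums to check many bits.

\begin{fact}[Lindstr\"om \cite{Lindstrom}; see {\cite[Theorem~5]{KPW}}]\label{fact:detect}
For every $s\ge2$, one can construct in time $\poly(s)$ a $0/1$ matrix $H$ with $s$ columns and $O(s/\log s)$ rows such that $Hy\ne Hy'$ for all distinct $y,y'\in\{0,1\}^s$.
\end{fact}

We first reduce to an intermediate problem. Given disjoint nonempty \emph{classes} $C_1,\dots,C_L$, a \emph{selection} picks one element $w_j$ from each $C_j$. A \emph{test} $\tau$ consists of a set $J_\tau\subseteq[L]$ of even size $2r_\tau$ and a function $f_\tau:\bigcup_{j\in J_\tau}C_j\to\{0,1\}$. The selection \emph{passes} $\tau$ if $\sum_{j\in J_\tau}f_\tau(w_j)=r_\tau$.

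\begin{proposition}\label{prop:selection}
Given $s\ge2$ and a restricted formula $\phi$ with $M$ clauses, we can construct $L=7s$ classes and $O((M+s)/\log s)$ tests, each with $r_\tau\le s$, in time $2^{O(M/s)}\poly(M,s)$. Some selection passes all tests if and only if $\phi$ is satisfiable.
\end{proposition}
\begin{proof}
The variable--clause incidence graph is bipartite. It has at most $4M$ vertices, at most $3M$ edges, and maximum degree at most $3$. A \emph{value} of a variable vertex is a bit. A value of a clause vertex is an assignment to its variables that satisfies it. Once all vertices have values, each edge $e$ receives two bits for its variable: $y_e$ from the variable end and $y'_e$ from the clause end. The formula is satisfiable exactly when some choice of values has $y_e=y'_e$ for all $e$.

By K\H{o}nig's edge-coloring theorem, the edges split into three matchings. Cut these into at most $3M/s+3$ \emph{batches}, each a matching of at most $s$ edges. A vertex shares a batch with at most $3(2s-1)$ other vertices. So we can greedily color the vertices with $6s$ colors such that all endpoints in a batch have different colors.

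Cut each color class into as few parts as possible of size at most $\lceil4M/s\rceil$. This gives at most $7s$ parts, and we add empty parts to reach $L$. Let $C_j$ be the set of all ways to give values to the vertices of part $j$, labeled by $j$. Then $1\le|C_j|\le7^{\lceil4M/s\rceil}$, and selections correspond to choices of values for all vertices.

For each batch, associate its edges with distinct columns of the matrix $H$ of Fact~\ref{fact:detect}. For each row, let $R$ be the set of edges of the batch with entry $1$ in that row, and create a test $\tau$. The set $J_\tau$ consists of the $2|R|$ different parts that contain endpoints of $R$. For $e\in R$, the function $f_\tau$ equals $y_e$ on the class of the variable end and $1-y'_e$ on the class of the clause end. The test is passed exactly when $\sum_{e\in R}y_e=\sum_{e\in R}y'_e$. By Fact~\ref{fact:detect}, with zeros in unused columns, all tests of a batch are passed exactly when $y_e=y'_e$ throughout the batch.
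\end{proof}

Next, we embed the tests in an election. We arrange one large cohesive group in layers, so that voters in layer $\ell$ should have satisfaction exactly $\ell$. A single voter who falls short then lowers the degree.

\begin{proposition}\label{prop:redejr}
There are constants $\gamma>0$ and $k_0$ with the following property. Given integers $k\ge k_0$ and $c\ge2$, and a restricted formula $\phi$ with $M\le\gamma k^2c\log k$ clauses, we can construct an election with $k$ seats in time $2^{O(kc\log k)}$. Its maximum EJR degree is $c$ if $\phi$ is satisfiable, and at most $c-1$ otherwise. Within the same time bound, we can check whether a given committee has EJR degree $c$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:selection} with $s=\lfloor k/21\rfloor$, so that $L=7s\le k/3$. Set
\[
q=(k-L)(c-1)-L+c\ \ge\ kc/6+c.
\]

\paragraph{The election.}
The voters are
\begin{itemize}
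\item a set $G$ of size $c-1$, and one voter $h$;
\item a layer $S_0$ of size $q-c$, and layers $S_1,\dots,S_{L-1}$ of size $q$ each;
\item groups $D_1,\dots,D_{k-L}$ of size $q-c+1$ each;
\item a set $B$ of size $q-c$, and voters $v_1,\dots,v_L$.
\end{itemize}
Let $X=G\cup\{h\}\cup S_0\cup\dots\cup S_{L-1}$. Then $|X|=Lq$, and
\[
n=Lq+(k-L)(q-c+1)+(q-c)+L=kq.
\]

Give each test $\tau$ its own pair of \emph{test voters} $\tau^+,\tau^-$, both from one layer $S_\ell$ with $s\le\ell\le6s$. These layers hold $(5s+1)\lfloor q/2\rfloor=\Omega(k^2c)$ disjoint pairs, and there are $O(\gamma k^2c+k)$ tests. So there is room if $\gamma$ is small enough and $k_0$ is large enough.

For $j\in[k-L]$, candidate $d_j$ is approved by $D_j\cup G$. For $j\in[L]$, candidate $b_j$ is approved by $B\cup G\cup\{v_j\}$. There are $L$ \emph{party candidates}, each approved by exactly $X$. The remaining candidates are the elements of $C_1,\dots,C_L$, with the following approvals and no others.
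\begin{itemize}
\item The voters in $G\cup\{h\}$ approve all of them, and $v_j$ approves all of $C_j$.
\item A voter of $S_\ell$ who is not a test voter approves $C_1\cup\dots\cup C_\ell$.
\item Let $\tau$ be a test in layer $\ell$. Within $\bigcup_{j\in J_\tau}C_j$, voter $\tau^+$ approves the candidates with $f_\tau=1$, and $\tau^-$ approves those with $f_\tau=0$. Both also approve $\ell-r_\tau$ whole classes with indices outside $J_\tau$. Such classes exist because $0\le\ell-r_\tau\le L-2r_\tau$.
\end{itemize}
Since $M/s=O(kc\log k)$, the construction takes time $2^{O(kc\log k)}$.

Call a committee \emph{canonical} if it consists of $d_1,\dots,d_{k-L}$ and a selection. Under a canonical committee $W$, the voters in $G\cup\{h\}$ have satisfaction at least $L$. A voter of $S_\ell$ who is not a test voter has satisfaction $\ell$. For a test $\tau$ in layer $\ell$,
\begin{equation}\label{eq:pair}
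u_W(\tau^+)+u_W(\tau^-)=2\ell,
\end{equation}
and both terms equal $\ell$ if and only if the selection passes $\tau$.

\paragraph{Degree at least $c$ forces a canonical committee.}
Let $W$ have EJR degree at least $c$. The group $D_j\cup G$ is $1$-cohesive and $|G|=c-1$, so $d_j\in W$ for every $j$. This leaves $L$ seats. Since $X$ is $L$-cohesive, some voter of $X\setminus G$ has satisfaction at least $L$. She approves no $d_j$, so she approves all the other $L$ winners. Hence no $b_j$ is elected, and $B$ is uncovered.

The $1$-cohesive group $B\cup G\cup\{v_j\}$ now has at most $c$ represented voters, and it has $c$ only if $W$ meets $C_j$. This holds for every $j$. Thus $W$ is canonical and its degree is exactly $c$.

\paragraph{A failed test lowers the degree.}
Let $W$ be canonical, and let $\ell$ be the lowest layer with a failed test. By~\eqref{eq:pair}, some $i\in S_\ell$ has $u_W(i)<\ell$. Every voter in a lower layer has satisfaction equal to the index of her layer. The group
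\[
S_0\cup\dots\cup S_{\ell-1}\cup\{i\}\cup G
\]
has $\ell q$ members, who all approve the $L$ party candidates. It is $\ell$-cohesive, and only the $c-1$ voters of $G$ are represented.

\paragraph{Passing all tests gives degree $c$.}
Let $W$ be canonical and pass all tests. Take an $\ell$-cohesive group $V$ and one of its common candidates $w$.
\begin{itemize}
\item If $w$ is $d_j$ or $b_j$, then $|N_w|=q$, so $\ell=1$ and $V=N_w$. This group has $q$ or $c$ represented voters, respectively.
\item If $w$ is a party candidate, then $V\subseteq X$ and $\ell\le L$. Exactly $\ell q-c$ voters of $X$ have satisfaction below $\ell$.
\item If $w\in C_j$, then $V\subseteq(X\setminus S_0)\cup\{v_j\}$ and again $\ell\le L$. At most $(\ell-1)q+1\le\ell q-c$ voters of this set have satisfaction below $\ell$.
\end{itemize}
Since $|V|\ge\ell q$, at least $c$ members of $V$ are represented in each case.

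We have shown that no committee has degree above $c$, and that the committees of degree $c$ are exactly the canonical ones that pass all tests. This condition can be checked within the time bound. By Proposition~\ref{prop:selection}, such a committee exists if and only if $\phi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ethejr}]
Take $\gamma$ from Proposition~\ref{prop:redejr} and let $\delta=\gamma\delta_0/4$. Given a restricted formula with $M$ clauses, choose the least $k$ with $M\le\gamma k^2c(k)\log k$. As before, for large $M$ we have $k\ge k_0$ and $\gamma k^2c(k)\log k\le2M$. Constructing the election and checking a committee take time $2^{O(M/k)}=2^{o(M)}$, and the election has $c_{\max}\le c(k)$. An algorithm as in the theorem would thus decide satisfiability in time $2^{\delta_0M/2+o(M)}$, contradicting Fact~\ref{fact:eth}.
\end{proof}

\section{Conclusion and Future Work}
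Under standard assumptions, \MDEJR is harder than \MDJR in two ways. The cohesive groups for EJR can encode the solutions of an NP problem, and this makes even a rough approximation $\Sigma_2^p$-hard. They can also enforce exact satisfaction levels, and under ETH this costs a factor of $\log k$ in the exponent of the best fixed-parameter algorithm.

Two questions remain. With an NP oracle, the ratio $1/k$ for \MDEJR is achievable, while $(2+\epsilon)/k$ is not unless the polynomial hierarchy collapses. We do not know the right constant between $1$ and $2$. Also, our ETH bounds fix the exponents only up to constant factors. It would be interesting to know whether the base $2$ in the running time $2^{k^2c_{\max}}$ for \MDJR can be lowered.

\end{document}
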